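# The Cost of Dimensioning a Nested Benchmark Experiment with Normal Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benchmark experiments repeat work at several levels, such as compilations, executions and measurements. Kalibera and Jones choose the repetition counts from variances estimated in a balanced pilot experiment. We determine how far this method can be improved when the level effects are independent and normal.

Cost is measured in complete builds, and the goal is to find counts that are optimal within a factor $1+\varepsilon$ in expectation. For a fixed number $L$ of levels and fixed level costs, the best balanced pilot chosen in advance costs $\Theta(\varepsilon^{-(4-2^{2-L})})$. An adaptive pilot costs only $O(L^2/\varepsilon^2)$ when $\varepsilon\le1/L$. For $\varepsilon\le2^{-L-17}$, this is optimal among all adaptive pilots, in the worst case over level costs.

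Finally, if a build costs at least two measurements, no experiment with budget $m$ can guarantee a mean squared error within $1+o(m^{-1/3})$ of the best balanced design for known variances. This holds even if the experiment is unbalanced, fully sequential and reuses all its data. The rate $m^{-1/3}$ is attained for every fixed $L$.

## 1. Introduction

An experimenter with a few hours of machine time must divide them between building binaries, starting executions and taking measurements. Kalibera and Jones [2020] derive the best division from the cost and variance of each level. The variances are unknown, so they estimate them in a pilot and then run the experiment afresh. This step is called *dimensioning*.

Their analysis does not charge for the pilot or for its errors. Both matter, because a variance too small for the pilot to see can still decide how often to rebuild. Working with normal effects throughout, we make four contributions.

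1. **The limit of balanced pilots.** We find the exact cost exponent of a balanced pilot fixed in advance. With three levels, its cost is of order $\varepsilon^{-3.5}$.
2. **An optimal adaptive pilot.** Three rounds reduce the cost to $O(L^2/\varepsilon^2)$ for $\varepsilon\le1/L$. For $\varepsilon\le2^{-L-17}$, we construct systems on which every pilot needs this much.
3. **Very deep hierarchies.** For any depth, $\varepsilon^{-2}$ builds suffice, up to a factor polylogarithmic in $L$, $1/\varepsilon$ and the ratio of build cost to measurement cost.
4. **A cube-root law.** For fixed $L$, when a build costs at least two measurements, the minimax relative price of unknown variances is $\Theta(m^{-1/3})$.

The lower bounds in items 2 and 4 rest on one inequality. The information that an experiment gains about the standard deviation of a level is at most a constant times the information about the mean that it loses at that level.

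## 2. Background: Dimensioning a Nested Experiment

### 2.1 Model

There are $L\ge2$ levels, with measurements at level 1 and binaries at level $L$. A node at level $i$ costs $c_i>0$ and carries an independent $N(0,\sigma_i^2)$ effect. A measurement equals $\mu$ plus the effects on its path to the root. The costs are known, while $\mu$ and $\sigma\in[0,\infty)^L\setminus\{0\}$ are unknown. This is the model of Kalibera and Jones's coverage simulations, although their planning formula does not need normality.

Put $C_i=c_1+\dots+c_i$ and choose units so that $C_L=1$. One unit, a *build*, is a fresh binary carried through to one measurement.

An *experiment* repeatedly picks the root or an existing node above level 1, grows a new path from it to a measurement, and pays for the new nodes. Its choices may depend on earlier measurements and on a random seed. Its budget must hold on every run.

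A *design* is a vector $n=(n_1,\dots,n_{L-1})$ of positive integers, where each node at level $i+1$ has $n_i$ children. One binary then has $N_i=n_i\cdots n_{L-1}$ nodes at level $i$, with $N_L=1$, and costs $K=\sum_ic_iN_i$. Define
$$b_i=K/N_i,\qquad W_\sigma(n)=\sum_ib_i\sigma_i^2,\qquad W^*=\inf_nW_\sigma(n).$$
Spending $m$ on copies of $n$ gives a grand mean with variance $W_\sigma(n)/m$. The sequence $b$ is nondecreasing, and
$$\sum_i\frac{c_i}{b_i}=1,\qquad b_i\ge C_i,\qquad W^*\ge\sum_iC_i\sigma_i^2\ge c_1\|\sigma\|^2.\tag{1}$$

An **$\varepsilon$-pilot** is an experiment that outputs a design $\hat n$ with $E\,W_\sigma(\hat n)\le(1+\varepsilon)W^*$ for all $\mu$ and $\sigma$.

### 2.2 The Currently Proposed Method

Kalibera and Jones [2020] run a balanced pilot, for instance with 30 repetitions at every level. They substitute unbiased variance estimates $T_i^2$ into a formula for the counts and round upwards. See also Kalibera and Jones [2013].

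### 2.3 Related Efforts

Multistage allocation is classical [Cochran 1977, Ch. 10]. The closest predecessor of our question is Brooks [1955], who studies pilot sizes for estimating the optimal subsampling number with two levels. Hammersley [1949] and Anderson and Crump [1967] show that the best group size for estimating a variance component depends on the variance ratio. Our pilot learns that size at each level.

For nested simulation, Kahalé [2020] estimates the variances by products of differences. He also gives a variance-free allocation that loses a logarithmic factor. We use both ideas, together with power-of-two rounding [Roundy 1985].

More is known about allocation between separate groups. Zhao [2023] approaches the oracle's proxy variance at relative rate nearly $1/m$ under moment assumptions. Cube-root rates occur for additive regret over classes that allow rare events, both sequentially [Carpentier and Munos 2012] and in two waves [Yamin 2026]. In a nested experiment the cube root already appears for normal data, because each level is observed only through the noise below it. We know of no earlier matching bounds for the nested problem.

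## 3. What Is Wrong with a Balanced Pilot

A pilot needs many nodes at a level to measure a large variance precisely. It needs many children per node to detect a small one. A balanced pilot fixed in advance must provide both at every level.

**Theorem 1.** *Fix $L$ and the costs in the normal model. Among $\varepsilon$-pilots consisting of one balanced experiment with counts fixed in advance, the least cost as $\varepsilon\to0$ is*
$$\Theta\big(\varepsilon^{-(4-2^{2-L})}\big).$$
*The lower bound allows any analysis of the pilot data.*

Using the same count at every level is worse still. By Lemma 3 below, it costs $\Omega(\varepsilon^{-2L})$.

## 4. How Much Better One Can Do

The following results concern the normal model of Section 2.1. All implied constants are absolute.

**Theorem 2.**

*(a) For all costs and $0<\varepsilon\le1/L$, there is a three-round $\varepsilon$-pilot of cost $O(L^2/\varepsilon^2)$.*

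*(b) For every $L$ there are costs such that, whenever $\varepsilon\le2^{-L-17}$, every $\varepsilon$-pilot costs $\Omega(L^2/\varepsilon^2)$.*

The costs used in (b) have $c_1\ge1/2$. The next result shows that, for such costs, (b) needs a restriction on $\varepsilon$.

**Theorem 3.** *For all $L$, all costs and $0<\varepsilon\le1$, there is an $\varepsilon$-pilot of cost $\varepsilon^{-2}\log^{O(1)}\big(2L/(c_1\varepsilon)\big)$.*

One might hope to avoid the price of a pilot by learning during the main experiment. For fixed $L$, this does not improve the rate.

**Theorem 4.**

*(a) If $c_1\le1/2$ and $m\ge1$, every experiment with budget $m$ and every estimator $\hat\mu$ satisfy*
$$\sup_{\mu,\sigma}\frac{m\,E(\hat\mu-\mu)^2}{W^*}\ \ge\ 1+2^{-14}m^{-1/3}.$$

*(b) There is an absolute constant $m_0$ such that, for all costs and $m\ge m_0L^5$, a pilot followed by a balanced run makes this supremum at most $1+O((L^2/m)^{1/3})$.*

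## 5. For Practitioners: The New Pilot in Brief

The new pilot examines each level separately by comparing two sibling nodes. Their difference cancels all higher levels, and averaging below each sibling suppresses the lower ones.

Round 1 finds a reasonably efficient way to do this averaging. Round 2 makes four very precise comparisons per level, which reveal the rough size of its variance. Round 3 makes many cheaper comparisons, each just precise enough for that size.

We then choose the best integer design for the estimated variances among those costing at most $18/\varepsilon$ per binary. This cap limits the damage when a small variance is estimated as zero.

## 6. For Scientists: The Proofs

### 6.1 From Estimates to Repetition Counts

For $A\ge10$, let $\mathcal D_A$ be the finite set of designs with $K\le A$. Let $W_A(\sigma)$ be the minimum of $W_\sigma$ over this set.

**Lemma 1.** *If $n$ minimises $W_\tau$ over $\mathcal D_A$, then $\sum_ib_i^2\tau_i^2\le2W_A(\tau)$.*

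*Proof.* Assume $W=W_A(\tau)>0$, since otherwise $\tau=0$. The shares of cost and variance above level $t$ are
$$\gamma_t=\sum_{i>t}c_i/b_i,\qquad \nu_t=\sum_{i>t}b_i\tau_i^2/W.$$
Suppose $n_t\ge2$, and put $\rho=1-1/n_t\ge1/2$. Decreasing $n_t$ by one stays in $\mathcal D_A$ and multiplies $W$ by
$$\big(1+(1/\rho-1)\gamma_t\big)\big(1-(1-\rho)\nu_t\big).$$
This factor is at least 1, so $\nu_t\le\gamma_t/\rho\le2\gamma_t$. Also $\nu_0=\gamma_0=1$, and $b_{t+1}=b_t$ when $n_t=1$. With $b_0=0$, we obtain
$$\sum_ib_i^2\tau_i^2=W\sum_{t=0}^{L-1}(b_{t+1}-b_t)\nu_t\le2W\sum_{t=0}^{L-1}(b_{t+1}-b_t)\gamma_t=2W\sum_ic_i=2W.\qquad\square$$

**Lemma 2.** *If $\hat n$ minimises $W_\tau$ over $\mathcal D_A$ and $d=\|\sigma-\tau\|$, then*
$$W_\sigma(\hat n)\le(1+9/A)W^*+5Ad^2.$$

*Proof.* We first show that $W_A(\sigma)\le(1+3/A)W^*$. Take a design with $K>A$. Let $K_t$ be its cost after replacing $n_t,\dots,n_{L-1}$ by 1. Since $K_1=1$ and $K_L=K$, some $t$ has $K_t\le A<K_{t+1}$.

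Let $k$ be the cost of a level-$t$ node with its descendants, and put $u=1-C_t$. Replace $n_t$ by the largest $q$ with $u+qk\le A$, and replace all higher counts by 1. Then $1\le q<n_t$ and $2qk>A-1$. Each $b_i$ grows by a factor of at most $1+u/(qk)\le1+3/A$, as required.

Next, expanding $\sigma_i^2$ around $\tau_i$ and using Cauchy–Schwarz, Lemma 1 and $b_i\le A$ gives
$$W_\sigma(\hat n)\le W_A(\tau)+2d\sqrt{2W_A(\tau)}+Ad^2\le(1+2/A)W_A(\tau)+2Ad^2.\tag{2}$$
Exchanging $\sigma$ and $\tau$ gives $W_A(\tau)\le(1+2/A)W_A(\sigma)+2Ad^2$. Combine the three bounds, using $A\ge10$. $\square$

Taking $A=18/\varepsilon$, we obtain an $\varepsilon$-pilot from any estimate with
$$E\|\hat\sigma-\sigma\|^2\le\varepsilon^2W^*/180.\tag{3}$$

To pass from an estimate $S$ of $\sigma_i^2$ to an estimate of $\sigma_i$, we use, for any $z>0$,
$$\big(\sqrt{S_+}-\sigma_i\big)^2\le\frac{2(S-\sigma_i^2)^2}{\sigma_i^2+z}+z.\tag{4}$$
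If $\sigma_i^2\ge z$, the left side is at most $(S-\sigma_i^2)^2/\sigma_i^2$. Otherwise it is at most $|S-\sigma_i^2|\le(S-\sigma_i^2)^2/z+z$. Both cases give (4).

### 6.2 Balanced Pilots

Call a design *good* if $W_\sigma\le(1+4\varepsilon)W^*$. By Markov's inequality, an $\varepsilon$-pilot returns a good design with probability at least $3/4$.

If two systems have no good design in common, the two laws of the pilot data are therefore at total variation distance at least $1/2$. By Pinsker's inequality, their Kullback–Leibler divergence is at least $1/2$. We take $\mu=0$ and use
$$\mathrm{KL}\big(N(0,1+x)\,\|\,N(0,1)\big)\le x^2/4\qquad(x\ge0).$$

**Lemma 3.** *Let $g=c_L$ and $\varepsilon\le g(1-g)/16$. An $\varepsilon$-pilot, adaptive or not, that uses at most $B$ binaries has $B\ge g^2(1-g)^2/(512\varepsilon^2)$.*

*Proof.* Let $\sigma_{L-1}^2=1$ and $\sigma_L^2=s$, with all other variances zero. Among designs with $n_{L-1}=k$, the least value of $W_\sigma$ is $(g+k(1-g))(s+1/k)$, which is convex in $k$. Put
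$$s_\pm=\frac{g(1\pm\delta)}{2(1-g)},\qquad\delta=\frac{8\varepsilon}{g(1-g)}\le\frac12.$$
Every $k\ge2$ loses at least $g\delta/2$ under $s_+$, and $k=1$ loses at least this much under $s_-$. Since $W^*\le1+s_+<1/(1-g)$, no design is good for both.

The data are a randomised function of the first $B$ binary effects, with the same randomisation in both systems. Hence $1/2\le\mathrm{KL}\le4B\delta^2$. $\square$

*Proof of Theorem 1.* Let $M_i$ be the total number of pilot nodes at level $i$. Lemma 3 gives $M_L=\Omega(\varepsilon^{-2})$.

Fix $i\ge2$ and write $C=C_{i-1}$. Let $\sigma_{i-1}^2=1$ and $\sigma_i^2\in\{0,s\}$, with all other variances zero. Here $\sqrt s=60\varepsilon/c_i$, which is at most 1 for small $\varepsilon$.

- If $\sigma_i^2=0$, then $W^*=C$ and $W_\sigma(n)\ge C+c_i/n_{i-1}$. A good design has $n_{i-1}\ge c_i/(4\varepsilon C)$.
- If $\sigma_i^2=s$, then $W_\sigma(n)\ge C(1+sn_{i-1})$. Taking $n_{i-1}=\lceil s^{-1/2}\rceil$ and all other counts 1 shows that $W^*\le C+5\sqrt s$. A good design therefore has $n_{i-1}\le14/(C\sqrt s)<c_i/(4\varepsilon C)$.

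Thus no design is good for both systems. The within-group contrasts have the same law in both and are independent of the $M_i$ level-$i$ means. Those means are independent, with variance $M_i/M_{i-1}+\sigma_i^2$. Consequently
$$\frac12\le\frac{s^2M_{i-1}^2}{4M_i},\qquad\text{so}\qquad M_{i-1}=\Omega\big(\varepsilon^{-2}\sqrt{M_i}\big).$$
The recursion $e_L=2$, $e_{i-1}=2+e_i/2$ gives $e_1=4-2^{2-L}$. The pilot costs at least $c_1M_1=\Omega(\varepsilon^{-e_1})$.

For the upper bound, take $0<\delta<1$ and set
$$M_L=\lceil\delta^{-2}\rceil,\qquad M_{i-1}/M_i=1+\big\lceil\delta^{-2}/\sqrt{M_i}\big\rceil.$$
Then $M_i=\Theta(\delta^{-e_i})$. The pooled sample variance $S_i^2$ of sibling means has expectation $v_i=\sum_{j\le i}\sigma_j^2M_i/M_j$. It is a scaled chi-square variable with at least $M_i/2$ degrees of freedom.

The unbiased estimates are $T_1^2=S_1^2$ and $T_i^2=S_i^2-S_{i-1}^2M_i/M_{i-1}$. With $z=\delta^2\|\sigma\|^2$, their standard deviations are at most $4v_i/\sqrt{M_i}\le4(\delta\sigma_i^2+z)$. Their variances are thus at most $32z(\sigma_i^2+z)$.

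By (4) and (1), $E\|\hat\sigma-\sigma\|^2\le65L\delta^2W^*/c_1$. This gives (3) when $\delta$ is a small enough multiple of $\varepsilon$. $\square$

### 6.3 The Three-Round Pilot

A *profile* is a positive nondecreasing vector $a$ with $\sum_jc_j/a_j\le1$. Write $R(a)=\sum_ja_j\sigma_j^2$.

Given a size $x>0$, let $M_j$ be the least member of $\{1,2,4,\dots\}$ that is at least $x/a_j$. Below a level-$i$ node we can grow a balanced forest with $M_j$ nodes at each level $j<i$. It costs at most $2x+C_{i-1}$, and its average has noise variance $\omega\le R(a)/x$.

A *probe* of the levels $i,\dots,k$ grows two new chains through these levels from a common parent, and two such forests below each chain. Let $Y_1,Y_2$ be the forest averages for one chain and $Y_3,Y_4$ those for the other. If $i=1$, use each chain's measurement twice and put $\omega=0$. Set
$$X=(Y_1-Y_3)/\sqrt2,\qquad X'=(Y_2-Y_4)/\sqrt2,\qquad s=\sigma_i^2+\dots+\sigma_k^2.$$
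The pair $(X,X')$ is centred normal, with
$$EX^2=EX'^2=s+\omega,\qquad E\,XX'=s,\qquad\operatorname{var}(XX')\le2(s+\omega)^2.\tag{5}$$
A probe costs at most $8x+4C_k$. One initial build supplies the parents for all probes, and its effects cancel.

*Proof of Theorem 2(a).* We probe single levels. Let $q\ge1$.

**Round 1.** At each level, take $40L$ probes of size $L^2$ with profile $a_j=LC_j$. By (1), $\omega\le W^*/L$. Let $\hat v_i$ be the average of $X^2$. Its expectation $v_i$ lies in $[\sigma_i^2,\sigma_i^2+W^*/L]$.

Let $\Lambda\ge1$ be the least number with $v_i/\Lambda\le\hat v_i\le\Lambda v_i$ for all $i$. When $v_i>0$, the ratio $\hat v_i/v_i$ has law $\chi^2_{40L}/(40L)$. It has bounded moments of orders $\pm8$ and leaves $[1/2,2]$ with probability $e^{-\Omega(L)}$. Cauchy–Schwarz and a sum over levels give $E\Lambda^4=O(1)$.

Let $\hat a$ minimise $\sum_ia_i\hat v_i$ over profiles with $a_L\le2$, and call the minimum $\hat W$. It is positive almost surely. For any design, $a_i=\min(2b_i,2)$ is such a profile. Hence
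$$R(\hat a)\le\Lambda\hat W,\qquad\hat W\le4\Lambda W^*.$$
From now on, condition on Round 1 and use the profile $\hat a$.

**Round 2.** Put $z=\hat W/q$ and $u=\sigma_i^2+z$. Take four probes of level $i$ with size $q$, and let $\hat u$ be $z$ plus the average of $X^2$. Then $E\hat u\le2\Lambda u$. Also $\hat u\ge u\min(1,Z)$ with $Z\sim\chi_4^2/4$. Since $E(1/Z)=2$, we have $E(1/\hat u)\le3/u$.

**Round 3.** Put $x=\max(C_i,\hat W/\hat u)\le q$. Take $\lceil q/x\rceil$ probes of size $x$, at cost at most $24q$. Let $S$ be the average of $XX'$. By (5), its conditional mean squared error is at most
$$\frac4q\Big(\sigma_i^4x+\frac{\Lambda^2\hat W^2}{x}\Big)\le\frac4q\Big(\sigma_i^4C_i+\frac{\sigma_i^4\hat W}{\hat u}+\Lambda^2\hat W\hat u\Big).$$
Averaging over Round 2 and using $C_i\sigma_i^2\le W^*$ bounds this by $4u(W^*+5\Lambda^3\hat W)/q$. By (4), $\hat\sigma_i=\sqrt{S_+}$ has mean squared error at most $172\Lambda^4W^*/q$ given Round 1.

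Thus $E\|\hat\sigma-\sigma\|^2=O(LW^*/q)$, and (3) holds for some $q=O(L/\varepsilon^2)$. The total cost is $O(L^4+Lq)=O(L^2/\varepsilon^2)$, since $\varepsilon\le1/L$. $\square$

### 6.4 Information Gained and Information Lost

Consider any experiment with a finite budget, and suppose $\sigma_1>0$. On its realised tree, put $Q_v=1/\sigma_1^2$ for a measurement $v$. For a node $v$ at level $j\ge2$, put
$$P_v=\sum_{w\text{ child of }v}Q_w,\qquad Q_v=\frac{P_v}{1+\sigma_j^2P_v}.$$
Let $\Pi_j$ be the sum of $Q_v$ over level $j$, so that $\Pi_1\ge\dots\ge\Pi_L$.

We include the random seed in the data. Each choice is then a function of earlier data, so the likelihood is that of the realised tree treated as fixed. Integrate out the effects from the bottom upwards. The measurements below $v$ then have precision $P_v$ for the mean of $v$ and precision $Q_v$ for the mean of its parent. In particular, $\Pi_L$ is the precision for $\mu$.

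**Lemma 4.** *If $j\ge2$ and $\sigma_j>0$, the Fisher information $I_j$ about $\sigma_j$ satisfies*
$$I_j\le20\,E(\Pi_{j-1}-\Pi_j).$$
*Consequently, the sum of these informations is at most $20\,E\Pi_1$.*

*Proof.* The budget allows only finitely many potential nodes, so draw all their effects $\xi_v$ in advance. For $v$ at level $j$, let $Z_v$ and $\sigma_j^2-q_v$ be the conditional mean and variance of $\xi_v$, given the data so far and all effects above level $j$. Then
$$q_v=\frac{\sigma_j^4P_v}{1+\sigma_j^2P_v}.$$
Differentiating the likelihood under the integral over the effects shows that the score is
$$\sigma_j^{-3}\sum_v\big(E[\xi_v^2\mid\text{data}]-\sigma_j^2\big)=\sigma_j^{-3}E\Big[\sum_v(Z_v^2-q_v)\,\Big|\,\text{data}\Big].$$

A measurement changes $(Z_v,q_v)$ for just one $v$. The increment of $Z_v$ is conditionally centred normal, and its variance is the predictable increment of $q_v$. Therefore both Hermite polynomials
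$$Z_v^2-q_v,\qquad H_v=Z_v^4-6q_vZ_v^2+3q_v^2$$
are martingales starting at zero. The martingales $Z_v^2-q_v$ are orthogonal for distinct $v$.

The identity $(Z_v^2-q_v)^2-2H_v=20q_v^2-(Z_v^2-5q_v)^2$ gives $E(Z_v^2-q_v)^2\le20Eq_v^2$. This is a standard device for stopped Brownian motion; compare Davis [1976]. By Jensen's inequality,
$$I_j\le20E\sum_v\frac{\sigma_j^2P_v^2}{(1+\sigma_j^2P_v)^2}\le20E\sum_v(P_v-Q_v).\qquad\square$$

For a scalar parameter $t$, integrating the derivative of the density and applying Cauchy–Schwarz gives
$$\mathrm{TV}(\mathbb P_a,\mathbb P_b)\le\frac12\int_a^b\sqrt{I(t)}\,dt.\tag{6}$$

### 6.5 Systems That Are Hard to Dimension

*Proof of Theorem 2(b).* For $L\le4$, apply Lemma 3 with $c_1=1/2$ and the other costs equal, noting that every binary costs at least 1.

For $L\ge5$, we construct $\Omega(L)$ nearly tied rounding decisions. Lemma 4 will show that they must share the pilot's budget.

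**Construction.** Put
$$J=\lfloor(L-2)/3\rfloor,\qquad h=L-2-J\ge2J,\qquad\alpha=\frac1{2L},\qquad\gamma=\frac1{400}.$$
Above level 1, place *anchor* levels numbered $0,\dots,h$ in ascending order. For $k=h-J,\dots,h-1$, insert *tie* level $k$ between anchors $k$ and $k+1$. Anchors cost $\alpha$ and ties cost $\gamma\alpha$. Level 1 takes the remainder $c_1\ge1/2$.

Let $n_0=\lfloor2^{-h-17}/\varepsilon\rfloor\ge1$, and define
$$\rho_k=2^{-k}/n_0,\qquad w_k=\alpha\rho_k,\qquad\delta_k=2^{k-h}.$$
Then $2^{17}\varepsilon\le\rho_h\le2^{18}\varepsilon$ and $w_k\delta_k=w_h$. For $\theta\in[-1,1]^J$, indexed by the ties, assign the variances as follows:

- level 1 has variance $c_1$;
- anchor $k$ has variance $\alpha\rho_k^2$;
- tie $k$ has variance $\gamma\alpha\rho_k^2(1+\delta_k\theta_k)/2$.

**The loss from wrong decisions.** Put $F(x)=\sum_i(c_ix_i+\sigma_i^2/x_i)$. Every design satisfies
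$$2\sqrt{W_\sigma(n)}=\min_{\lambda>0}F(\lambda N).$$
At $x_i=\rho_ku$, anchor $k$ contributes $w_k(2+\phi(u))$, where $\phi(u)=u+1/u-2$. At $x_i=\rho_kz$, tie $k$ contributes $\gamma w_kg_k(z)$, where
$$g_k(z)=z+\frac{1+\delta_k\theta_k}{2z},\qquad g_k(1/2)-g_k(1)=\frac{\delta_k\theta_k}2.$$

Let $x^*$ equal 1 at level 1 and $\rho_k$ at anchor $k$. At tie $k$, let it equal $\rho_k$ if $\theta_k>0$ and $\rho_k/2$ otherwise. This vector is a multiple of the counts of a design, so $2\sqrt{W^*}\le F(x^*)\le2$.

A design *guesses* $\theta_k>0$ if each node of tie $k$ has one child, and guesses $\theta_k\le0$ otherwise. Let $D$ be the sum of $|\theta_k|$ over its wrong guesses. We claim that every $x=\lambda N$ satisfies
$$F(x)-F(x^*)\ge\frac{\gamma w_h}2(D-9\gamma).\tag{7}$$

Level 1 contributes a nonnegative amount to the left side. Write $x_i=\rho_ku_k$ at anchor $k$. The anchors contribute $\Phi=\sum_kw_k\phi(u_k)$. Let $\kappa$ be the first index with $u_{\kappa+1}\ne u_\kappa$, or $h$ if there is none. We use half of $\Phi$ for each of two groups of ties.

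*Ties $k\ge\kappa$.* If there are any, then $u_{\kappa+1}/u_\kappa=2/j$ for a positive integer $j\ne2$. One of these two anchors therefore has $\phi\ge\phi(\sqrt{3/2})>1/25$. Hence
$$\Phi/2\ge w_\kappa/100\ge\sum_{k\ge\kappa}2\gamma w_k.$$
Each such tie contributes at least $-\frac74\gamma w_k\ge\frac12\gamma w_h-2\gamma w_k$. After adding $\Phi/2$, each contributes at least $\gamma w_h/2$, whatever its guess.

*Ties $k<\kappa$.* Both adjacent anchors have $u_k=u_{k+1}=u_0$, so $z$ equals $u_0$ or $u_0/2$, according to the guess. Put $y=1-\min(u_0,1/u_0)$. For $z_0\in\{1,1/2\}$, both terms of $g_k(z_0)$ are at most $3/2$, so $g_k(u_0z_0)\ge g_k(z_0)-3y/2$.

A wrong guess therefore contributes $\gamma w_h|\theta_k|/2$, and the deductions over these ties total at most $3\gamma2^Jw_hy$. On the other hand,
$$\Phi/2\ge w_0y^2/2\ge w_h(2^Jy)^2/2.$$
Minimising over $y$ leaves a net deduction of at most $9\gamma^2w_h/2$. This proves (7).

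**Wrong decisions are unavoidable.** Let the pilot have budget $p$. Then $\Pi_1\le p/c_1^2\le4p$. The standard deviation of tie $k$ has derivative at most $\rho_h\sqrt{\gamma\alpha}/2$ in $\theta_k$. By Lemma 4, the informations about the $\theta_k$ satisfy
$$\sum_kI_{\theta_k}\le20\gamma\alpha\rho_h^2p.$$

Suppose the right side is at most $J/4$. Following Assouad's method [Tsybakov 2009], draw $\theta$ uniformly from the cube and pair $\theta_k=t$ with $\theta_k=-t$. By (6), the two error probabilities sum to at least $1-\frac12\int_{-1}^1\sqrt{I_{\theta_k}}\,d\theta_k$. Integrating with weight $t/2$ over $[0,1]$ and using Cauchy–Schwarz gives
$$ED\ge\frac14\sum_k\big(1-E\sqrt{I_{\theta_k}}\big)\ge J/8.$$

Since $W^*\le1$, every design has $W_\sigma/W^*-1\ge2\sqrt{W_\sigma}-2\sqrt{W^*}$. By (7) and $\alpha J\ge1/14$,
$$E\big[W_\sigma(\hat n)/W^*-1\big]\ge\frac{\gamma w_hJ}{20}\ge\frac{\rho_h}{112000}>\varepsilon.$$
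This is impossible for an $\varepsilon$-pilot. Hence $p>J/(80\gamma\alpha\rho_h^2)=\Omega(L^2/\varepsilon^2)$. $\square$

### 6.6 The Cube-Root Law

*Proof of Theorem 4(a).* Put $r=2^{-14}m^{-1/3}$ and $\tau=512r\le1/32$. Suppose the supremum is at most $1+r$.

Take $\sigma_1^2=1/c_1$ and $\sigma_L=t\in[0,\tau]$, with all other variances zero. A design that repeats only measurements has $W_\sigma\le(y+1)(1/y+t^2)$, where $y=c_1n_1$. Choose $y\in[1/t,1/t+1]$, or let $y\to\infty$ if $t=0$. This gives $W^*\le1+3t$.

Give $\mu$ a normal prior of precision $mr$. Its posterior precision is $\Pi_L+mr$, so Jensen's inequality gives
$$\frac1{E_t\Pi_L+mr}\le\frac{(1+r)(1+3t)}m.$$
Hence
$$E_t(m-\Pi_L)\le m(2r+3t)\le4m\tau.\tag{8}$$

Let $B$ be the number of binaries. Each costs at least $1-c_1\ge1/2$ above level 1, and $\Pi_1$ equals the total cost of level 1. Thus $\Pi_L\le\Pi_1\le m-B/2$. At $t=0$, (8) gives $E_0B\le4mr$, so
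$$\mathbb P_0(B\le16mr)\ge3/4.$$

At $t=\tau$, concavity of $P\mapsto P/(1+\tau^2P)$ gives $\Pi_L\le mB/(B+\tau^2m)$. If $B\le16mr$, this is at most $m/(1+32\tau)\le m(1-16\tau)$. By (8),
$$\mathbb P_\tau(B\le16mr)\le1/4.$$

The two laws are therefore at total variation distance at least $1/2$. But Lemma 4 and (8) bound the information about $t$, averaged over $\mu$, by $80m\tau$. Averaging (6) over $\mu$ bounds the same distance by
$$\tfrac12\sqrt{80m\tau^3}=\tfrac12\sqrt{80\cdot2^{-15}}<\tfrac12.$$
This is a contradiction. $\square$

*Proof of Theorem 4(b).* Let the pilot of Theorem 2(a) cost at most $\kappa L^2/\varepsilon^2$, with $\kappa\ge18$. Take $\varepsilon=(\kappa L^2/m)^{1/3}$. This is at most $1/(2L)$ when $m\ge8\kappa L^5$.

The pilot costs at most $\varepsilon m$, and so does one binary of the chosen design. Run as many fresh binaries as fit and report their grand mean. They use at least $(1-2\varepsilon)m$, so the ratio is at most $(1+\varepsilon)/(1-2\varepsilon)\le1+6\varepsilon$. $\square$

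### 6.7 Very Deep Hierarchies

*Proof of Theorem 3.* A design in $\mathcal D_A$ branches at only logarithmically many levels. It will therefore suffice to estimate sums of variances.

Put $\ell=\log(2L/(c_1\varepsilon))$ and $A=36/\varepsilon$. Let $\tilde O$ hide powers of $\ell$. By Bernstein's inequality for products of normal variables, $\tilde O(\zeta^{-2})$ probes estimate $s$ within $\zeta(s+\omega)$ for any $\zeta\le1$. The failure probability can be made $e^{-C\ell}$ for any fixed $C$.

We use $e^{O(\ell)}$ estimates. If the budget is reached or the estimates are inconsistent, we return the design with all counts 1. Every design in $\mathcal D_A$ has $W_\sigma\le(A/c_1)W^*$, so for large $C$ failures add at most $\varepsilon W^*/2$ in expectation. Assume from now on that none occurs.

**Scale.** Let $H=\sum_ic_i/C_i\le1+\ln(1/c_1)$, and use the profile $a_i=HC_i$. The design in which $N_i$ is the least power of two at least $1/C_i$ costs at most $2H$. Its binary mean has variance between $R(a)/(2H)$ and $R(a)/H$.

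Differences of $\tilde O(1)$ such binaries determine this variance within a factor of two. We may thus rescale the data so that $1/8\le R(a)\le1$. By (1), $W^*\ge1/(8H)$.

Partition the levels into $O(\ell)$ blocks of the form $\beta/2<C_i\le\beta$, with $\beta=1,1/2,1/4,\dots$. Such a block has total variance at most $2/\beta$. For $t$ in the block, let $U_t$ be the sum of its variances at levels $t$ and above.

Fix $\eta\le1$. For each $u\in\{\eta^2,2\eta^2,4\eta^2,\dots\}$ with $u\le4/\beta$, put $\Delta=\eta\sqrt u$. We estimate $f(t)=\min(U_t,u)$ throughout the block.

**One interval.** Suppose an interval in the block has total variance $s$. For $v=\Delta,2\Delta,\dots$, take $\tilde O(v^2/\Delta^2)$ probes of size $1/v$, obtaining an estimate with
$$|S-s|\le\Delta(s+v)/(8v).$$
Stop when $S\le v$ or $v\ge u$, and clip $S$ to $[0,u]$.

If $s\le7v$ at the stop, the result is within $\Delta$ of $\min(s,u)$. Otherwise $S>v\ge u$ and the result is exact. The procedure stops once $v\ge2s$. Each probe costs $O(1/v)$, because $v\le8/\beta$. The total cost is thus $\tilde O((\min(s,u)+\Delta)/\Delta^2)$.

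**Bisection.** Put $G=1+\lceil\log_2L\rceil$. Start with $f=0$ just above the block, and estimate $f$ at its lowest level.

Split a pair of nonadjacent endpoints $t<t'$ whenever $\hat f(t)-\hat f(t')>3G\Delta$. To estimate $f$ at the midpoint $t''$, apply the interval procedure to levels $t'',\dots,t'-1$, add $\hat f(t')$, and clip at $u$. There are fewer than $G$ generations, so all endpoint errors are at most $G\Delta$. By monotonicity, we finally know $f$ everywhere within $6G\Delta$.

A split pair has $f(t)-f(t')>\Delta$, so each generation splits at most $u/\Delta$ pairs. The probed intervals are disjoint, and each split pair has $U_{t'}<u$. All these intervals except the lowest therefore have total variance below $u$. Hence $\sum\min(s,u)\le2u$, and a generation costs $\tilde O(u/\Delta^2)=\tilde O(\eta^{-2})$.

**Choosing the design.** Choose any $\tau$ that satisfies all these error bounds and has block totals at most $2/\beta$. The true vector $\sigma$ is one such choice. Let $U'_t$ be the sums for $\tau$.

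Take the least listed $u\ge\max(U_t,U'_t)$. Then $|U_t-U'_t|\le12G\eta\sqrt u$, and either $u=\eta^2$ or $u<2\max(U_t,U'_t)$. In both cases,
$$\big|\sqrt{U_t}-\sqrt{U'_t}\big|\le d_0:=17G\eta.$$

For a design in $\mathcal D_A$, the sequence $b$ lies in $[c_1,A]$ and at least doubles whenever it changes. Summation by parts within the blocks expresses $W_\sigma$ as a sum of at most $k=O(\ell)$ terms $\lambda_tU_t$, with $0\le\lambda_t\le b_t$. If the design is optimal for $\tau$, Lemma 1 gives $b_t^2U'_t\le2W_A(\tau)$. Thus
$$W_\sigma(\hat n)-W_A(\tau)\le k\big(2d_0\sqrt{2W_A(\tau)}+Ad_0^2\big).$$

Inequality (2) therefore holds with $d=kd_0$, and it also holds with $\sigma$ and $\tau$ exchanged. The conclusion of Lemma 2 follows with this $d$. Taking $\eta=\varepsilon/\ell^{O(1)}$ makes the excess at most $\varepsilon W^*/2$. There are then $\tilde O(1)$ blocks, values of $u$ and generations, so the total cost is $\tilde O(\varepsilon^{-2})$. $\square$

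## 7. Conclusion

With normal effects, dimensioning can be improved by a power of the accuracy. For three levels and fixed costs, a pilot with equal counts costs at least order $\varepsilon^{-6}$. The best balanced pilot fixed in advance costs order $\varepsilon^{-3.5}$, and the best adaptive pilot costs order $\varepsilon^{-2}$. When a build costs at least two measurements, that adaptive pilot followed by a fresh balanced run already attains the best possible rate in the total budget.

These are worst-case rates with unoptimised constants, and they do not settle which pilot is best for a budget of a few dozen builds. The power of the logarithm in Theorem 3, the dependence on $L$ in Theorem 4, and upper bounds without normality remain open.
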